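\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\vecV}{\mathbb{V}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\grpH}{\mathbf{H}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SU}{\mathbf{SU}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\fk}[1]{\mathfrak{#1}}
\newcommand{\cs}{\mathfrak{c}_{\mathfrak{s}}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tT}{\mathrm{T}}
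\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Symmetry and the Limits of Error Autonomy for Second Order Kinematic Systems on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a choice of symmetry can make the error dynamics of second order kinematics on a connected matrix Lie group $\grpG$ independent of the observer state.
We allow every finite-dimensional Lie group that acts smoothly and transitively on the whole state space, with any lift, and study the equivariant error without innovation.
We prove that the linearised error dynamics can be made independent of the observer state if and only if the Lie algebra of $\grpG$ contains no copy of $\fk{so}(3)$.
Independence to second order is achievable if and only if $\grpG$ is solvable, and then every finite order is achievable.
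Exact independence is achievable if and only if $\grpG$ is nilpotent.
The same classification holds for first order kinematics with a constant input bias.
In particular, no such symmetry, whatever its dimension, gives an estimate-independent state matrix for second order attitude, pose or homography kinematics, and none does so for inertial navigation with gyroscope and accelerometer biases.
The obstruction in these cases lies in the third homotopy group of the state space.
\end{abstract}

\section{Introduction}

Symmetry is valuable in observer design mainly because it can remove the state estimate from the error dynamics.
Invariant kinematics on a Lie group have this property \cite{Lageman10}, and so do group affine systems \cite{Barrau17}, which include inertial navigation with unbiased sensors.
The state matrix of the invariant extended Kalman filter (IEKF) then depends only on the measured input, a fact on which its stability theory rests.
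The equivariant filter (EqF) \cite{Mahony20,vanGoor23} can be built from any transitive group action on the state space.
The designer is left with the problem of finding a good group, which Barrau and Bonnabel \cite{Barrau23} single out as the big question of the subject.

Second order kinematics, and the closely related first order kinematics with input bias, are the main test of this programme.
Ng \emph{et al.}~\cite{Ng20} added a virtual velocity input and showed that second order kinematics on $\grpG$ are then equivariant under the tangent group $\grpG\ltimes\fk g$ of Brockett and Sussmann \cite{Brockett72}.
This symmetry has since been applied to biased inertial navigation \cite{Fornasier22} and to preintegration \cite{Delama25}.
It competes with the direct product used by the ``imperfect'' IEKF \cite{Barrau15} and with the two-frames group \cite{Barrau23}.
Fornasier \emph{et al.}~\cite{Fornasier23} compare six symmetries for biased navigation, and for each of them the state matrix depends on the estimate.
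It is commonly asserted that no group law makes biased navigation group affine, see for example \cite{Hartley20}.
General results are available on such \emph{exact} properties.
Jouan \cite{Jouan10} and van Goor and Mahony \cite{vanGoor25} characterise them by finite dimensionality and completeness of the accessibility algebra, and Liu and Shen \cite{Liu24} study exact linearisation by means of a connection.
These results do not decide whether a state matrix can be independent of the estimate.
That is a condition on first derivatives only, and a group with a large stabiliser can satisfy it even when the accessibility algebra is infinite-dimensional.

In this paper we settle the question for every connected matrix Lie group and every order of the Taylor expansion of the error dynamics.
The symmetry may be any finite-dimensional Lie group acting transitively on the whole state space.
Order one is achievable exactly when $\fk g$ contains no copy of $\fk{so}(3)$, order two exactly when $\grpG$ is solvable, and exact autonomy exactly when $\grpG$ is nilpotent.
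The last statement follows quickly from the ideas of \cite{Jouan10,vanGoor25}.
The first two are, to our knowledge, new, and the obstruction at order one is the main contribution.
It shows that the dependence on the estimate found in \cite{Fornasier23} is shared by every transitive symmetry of that system.

Two older ideas enter the proofs.
The generation of polynomials in an unknown parameter by Lie brackets is familiar from ensemble control \cite{Li06}.
The analysis of a transitive Lie algebra through its invariant foliations and the rank one elements of its isotropy goes back to Cartan, see \cite{Guillemin68,GQS67,KN64}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} defines error autonomy and states the classification.
Section~\ref{sec:symmetry} shows what autonomy demands of a symmetry.
Section~\ref{sec:lift} constructs the symmetries and lifts that exist, and Section~\ref{sec:limits} proves the three obstructions.
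Section~\ref{sec:examples} treats inertial navigation and a hovercraft, and Section~\ref{sec:conclusion} concludes.
The appendix contains two algebraic lemmas needed for the obstruction at order one.

\section{Preliminaries and Notation}
\label{sec:prelim}

Manifolds and maps are smooth, and Lie groups are finite-dimensional.
We use standard Lie theory as in \cite{Hilgert12}.
The radical of a Lie algebra $\fk p$ is $\rad\fk p$, and a subscript $\C$ denotes complexification.
If a vector field $Z$ vanishes at $\xi$, its \emph{linear part} is the endomorphism $Y(\xi)\mapsto[Y,Z](\xi)$ of the tangent space.
For a vector $x$ and a covector $\alpha$, the map $w\mapsto\alpha(w)x$ is written $x\otimes\alpha$.
Two maps are congruent modulo a subspace if their difference takes values in that subspace.

Let $\phi$ be a transitive right action of a Lie group $\grpH$ on a connected manifold $\calM$, and let $\fk h$ be the Lie algebra of its fundamental vector fields.
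For a space $\fk a$ of vector fields, $\fk a(\xi)$ is its set of values at $\xi$, and $\fk a_\xi$ is the subspace of fields that vanish at $\xi$.
Thus $\tT_\xi\calM=\fk h/\fk h_\xi$.
A distribution is \emph{invariant} if the flows of $\fk h$ preserve it, and it then has constant rank.
Every ideal of $\fk h$ spans an invariant integrable distribution.
If $\calM$ is simply connected, invariant distributions correspond to $\fk h_\xi$-submodules of $\fk h/\fk h_\xi$.

Let $C$ be an invariant integrable distribution.
Given $\xi$, put
\begin{equation}\label{eq:pq}
\fk p=\{Y\in\fk h \mid Y(\xi)\in C_\xi\},\qquad
\fk q=\fk h_\xi+\rad\fk p,\qquad
C^r_\xi=\fk q(\xi).
\end{equation}
The subalgebra $\fk p$ consists of the fields in $\fk h$ tangent to the leaf through $\xi$, and its group acts transitively on that leaf.
The spaces $C^r_\xi$ form an invariant integrable distribution $C^r\subset C$, whose leaves are orbits of solvable Lie groups.
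A solvable Lie group has $\pi_2=\pi_3=0$, so by the homotopy exact sequence its homogeneous spaces have $\pi_3=0$.
This applies to the leaves of $C^r$.

A vector field $Z$ is \emph{$k$-osculated} by $\fk h$ if, at each point of its domain, it has the same $k$-jet as some element of $\fk h$.
That element may vary with the point.
The value of a bracket depends only on $1$-jets, so a $1$-osculated field preserves every invariant distribution.

\begin{lemma}\label{lem:killing}
Let $\fk h$ be a finite-dimensional Lie algebra of vector fields that spans every tangent space of a connected manifold.
Suppose that $Y\in\fk h$ has zero $1$-jet at $\xi$, and let $q$ be its quadratic Taylor term, possibly zero.
Suppose that, for some subspace $D$ of the tangent space, $q$ takes values in $D$ and is invariant under translation by $D$.
Then $Y\in\rad\fk h$.
\end{lemma}

\begin{proof}
The elements of $\fk h$ that vanish to infinite order at $\xi$ form an ideal.
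The flows of $\fk h$ preserve this ideal, so it vanishes everywhere.
Hence the order of vanishing at $\xi$ defines a finite filtration of $\fk h$.
The leading Taylor terms span the associated graded Lie algebra.

Let $Y'\in\fk h$, and regard $w=Y'(\xi)$ as a constant field.
The map $\ad Y\ad Y'$ preserves the filtration and induces $\ad q\ad w$ on the graded algebra.
The fields $q$ and $w$ generate a solvable algebra, because their brackets lie in the abelian algebra of $D$-valued, $D$-invariant fields.
Both $\ad q$ and $\ad w$ shift the degree and are therefore nilpotent.
Lie's theorem gives $\tr(\ad Y\ad Y')=\tr(\ad q\ad w)=0$.
So $Y$ is in the kernel of the Killing form, which is a solvable ideal.
\end{proof}

\section{Problem Formulation}
\label{sec:problem}

Let $\grpG$ be a connected matrix Lie group with Lie algebra $\fk g$.
Following \cite{Ng20}, consider on $\calM=\grpG\times\fk g$ the system $\dot\xi=f_U(\xi)$, with $\xi=(P,V)$ and $U=(U_1,U_2)\in\vecV$, given by
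\begin{equation}\label{eq:kin}
\dot P=P(V+U_1),\qquad \dot V=U_2 .
\end{equation}
Three input spaces are of interest.
The choice $\vecV=\{0\}\times\fk g$ gives second order kinematics with measured acceleration.
The choice $\vecV=\fk g\times\{0\}$ gives first order kinematics with constant input bias $-V$.
The choice $\vecV=\fk g\times\fk g$ gives the extended system of \cite{Ng20}.

\begin{definition}
A \emph{symmetry model} of a system $\dot\xi=f_U(\xi)$ on $\calM$ consists of a Lie group $\grpH$, a transitive right action $\phi$ of $\grpH$ on $\calM$, an origin $\xi^\circ\in\calM$, and a lifted system
\[
\dot{\hat X}=\td L_{\hat X}\Lambda(\hat X,U),\qquad \hat X\in\grpH,
\]
whose solutions project to solutions $\hat\xi=\phi_{\hat X}(\xi^\circ)$ of the given system.
Its \emph{error} is $e=\phi_{\hat X^{-1}}(\xi)$.
\end{definition}

This includes the prediction step of every IEKF and EqF.
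We do not require the action to be free, an action on the inputs to exist, or $\Lambda$ to depend on $\hat X$ only through $\hat\xi$.
We use the symbol $\Lambda(\hat X,U)$ also for its fundamental vector field.
Differentiating $\xi=\phi_{\hat X}(e)$ gives
\begin{equation}\label{eq:err}
\dot e=F_{\hat X,U}(e),\qquad F_{\hat X,U}=\phi_{\hat X}^*\big(f_U-\Lambda(\hat X,U)\big).
\end{equation}
The projection requirement says that $F_{\hat X,U}(\xi^\circ)=0$.

\begin{definition}
A symmetry model is \emph{autonomous to order $k$} if, for each $U$, the $k$-jet of $F_{\hat X,U}$ at $\xi^\circ$ is the same for all $\hat X\in\grpH$.
It is \emph{exactly autonomous} if $F_{\hat X,U}$ itself is the same for all $\hat X\in\grpH$.
\end{definition}

Autonomy to order one means that, in any fixed chart at $\xi^\circ$, the state matrix in the filter's Riccati equation is a function of the input alone.
A group affine system is exactly autonomous for the action of its group on itself \cite{Barrau17}.

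\begin{remark}
For the tangent group model of \cite{Ng20} with origin $(I,0)$, the error is $(e_P,e_V)=(P\hat P^{-1},\Ad_{\hat P}(V-\hat V))$, and
\[
\dot e_P=e_Pe_V,\qquad \dot e_V=\big[\Ad_{\hat P}(\hat V+U_1),e_V\big].
\]
This model is autonomous to order one only when $\grpG$ is abelian.
\end{remark}

The obstructions extend to systems with further states and inputs.
The \emph{accessibility algebra} of a system is the Lie algebra generated by its fields $f_U$.
Let $\calN$ be a connected manifold.
We say that a system on $\grpG\times\fk g\times\calN$ \emph{contains the kinematics of $\grpG$} if its accessibility algebra contains the fields $(PV,0,0)$ and $(Px,0,0)$ for all $x\in\fk g$.
System \eqref{eq:kin} has this property for each of the three input spaces, with $\calN$ a point, since
\[
f_0=(PV,0),\qquad f_{(x,0)}-f_0=[f_{(0,x)}-f_0,f_0]=(Px,0).
\]

\begin{theorem}\label{thm:main}
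Let $\grpG$ be a connected matrix Lie group, and consider \eqref{eq:kin} with any of the three input spaces.
\begin{enumerate}
\item[(i)] A symmetry model autonomous to order one exists if and only if $\fk g$ has no subalgebra isomorphic to $\fk{so}(3)$.
\item[(ii)] A symmetry model autonomous to order two exists if and only if $\grpG$ is solvable. In that case, for every finite $k$ there is a symmetry model autonomous to order $k$.
\item[(iii)] An exactly autonomous symmetry model exists if and only if $\grpG$ is nilpotent.
\end{enumerate}
The three conditions remain necessary for every system that contains the kinematics of $\grpG$.
\end{theorem}

There are therefore four classes of groups, and all four occur.
\begin{center}
\begin{tabular}{ll}
\hline
Examples of $\grpG$ & Best achievable autonomy\\
\hline
$\R^n$, tori, Heisenberg groups & exact\\
$\SE(2)$, planar similarities & every finite order, but not exact\\
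$\SL(2)$, planar affine maps & order one, but not order two\\
$\SO(3)$, $\SE(3)$, $\SE_2(3)$, $\SL(3)$ & not even order one\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The theorem concerns errors defined by a group action on the whole state space.
Inside a single chart one can always cancel the state matrix by transporting the error coordinates with the transition matrix.
Part (i) determines when a global symmetry can achieve such an effect.
The theorem makes no statement about output equations, and it does not exclude convergent observers whose error dynamics depend on the estimate.
\end{remark}

\section{Symmetry of the System}
\label{sec:symmetry}

In this section and in Section~\ref{sec:limits}, the system lives on $\grpG\times\fk g\times\calN$ and contains the kinematics of $\grpG$.

\subsection{The algebra generated by the kinematics}

Give the polynomial maps $\fk g\to\fk g$ the pointwise bracket.
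Let $\fk c$ be the Lie algebra generated by the constant maps and the identity map $\iota(V)=V$.
The assignment
\[
Z\mapsto Z^\sharp,\qquad Z^\sharp(P,V,\eta)=(PZ(V),0,0),
\]
is an injective homomorphism of $\fk c$ into the accessibility algebra.

Suppose that $\fk g$ is not solvable, and fix a simple ideal $\fk s$ of a Levi subalgebra of $\fk g$.
Let $\fk d$ be the ideal of $\fk g$ generated by $\fk s$, and let $\cs$ be the ideal of $\fk c$ generated by the constants in $\fk s$.
The elements of $\cs$ take values in $\fk d$, and $\cs$ contains all constants in $\fk d$.
Each translation $Z\mapsto Z(\cdot-V_0)$ is an automorphism of $\fk c$ that fixes the constants, so it preserves $\cs$.
Both $\fk d$ and $\cs$ are perfect, since their derived algebras are ideals containing $\fk s$.

\begin{lemma}\label{lem:ideal}
Let $k\ge0$.
If an ideal of $\cs$ contains every element of $\cs$ whose $k$-jet vanishes at some point, then it equals $\cs$.
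\end{lemma}

\begin{proof}
Let $\fk i(V_0)$ be the ideal of elements of $\cs$ that vanish at $V_0$.
A bracket of $k+1$ such elements has zero $k$-jet at $V_0$.
Hence $\fk i(V_0)$ has nilpotent image in the quotient by the given ideal.

Finitely many of the $\fk i(V_0)$ span $\cs$.
Indeed, $Z-Z(0)\in\fk i(0)$, and $\fk d$ is spanned by finitely many constants of the form
\[
[V_0,x]=[\iota,x]-[\iota-V_0,x]\in\fk i(0)+\fk i(V_0),\qquad x\in\fk d .
\]
The quotient is thus a finite sum of nilpotent ideals, so it is nilpotent.
It is also perfect, so it is zero.
\end{proof}

The next lemma provides maps of rank one modulo a prescribed subspace.

\begin{lemma}\label{lem:rankone}
There is a nonzero real-linear map $\nu:\fk g\to\C$ with the following property.
If a subspace $E\subset\fk g$ does not contain $\fk d$, and $m\ge1$, then there are $x\in\fk d_\C\setminus E_\C$ and $Z\in(\cs)_\C$, homogeneous of degree $m$, such that
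\[
Z(V)\equiv\nu(V)^m x \pmod{E_\C}.
\]
\end{lemma}

\begin{proof}
Let $\fk s_1$ be a simple ideal of $\fk s_\C$.
Let $\pi:\fk g_\C\to\fk s_1$ be the projection along the radical and the other simple ideals of the Levi subalgebra.
Choose $0\ne\alpha\in\fk s_1^*$, and let $\nu$ be the restriction of $\alpha\circ\pi$ to $\fk g$.

Let $\fk e_0$ be the ideal of $\fk g_\C$ generated by $\fk s_1$.
It is perfect and lies in $\fk s_1+\rad\fk g_\C$.
Hence $\fk e_0=\fk s_1\oplus\fk e_1$, where $\fk e_1=\rad\fk e_0$ is nilpotent and $[\fk e_1,\fk e_0]=\fk e_1$.
The sequence $\fk e_{j+1}=[\fk e_1,\fk e_j]$ reaches zero.
We claim that, for each $j\ge0$ and $x\in\fk e_j$, some $Z\in(\cs)_\C$, homogeneous of degree $m$, is congruent to $\nu^mx$ modulo $\fk e_{j+1}$.

For $j=0$ we may take $x\in\fk s_1$.
By Burnside's theorem, the endomorphism $x\otimes\alpha$ of $\fk s_1$ is a sum of nonempty products $\ad x_1\cdots\ad x_l$ with $x_i\in\fk s_1$.
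Applying the same sum to $\iota$ gives a linear, $\fk e_0$-valued element $Z$ of $(\cs)_\C$ with $\pi Z=\nu x$.
This proves the claim for $m=1$.
Brackets of these maps give all $m$, because $\fk s_1$ is perfect.
Brackets with constants in $\fk e_1$ then take the claim from $j$ to $j+1$.

Finally, $\fk d_\C=\fk e_0+\overline{\fk e_0}$, so $E_\C$ does not contain $\fk e_0$.
Take the largest $j$ with $\fk e_j\not\subset E_\C$, and apply the claim to some $x\in\fk e_j\setminus E_\C$.
\end{proof}

\subsection{Autonomy and osculation}

\begin{lemma}\label{lem:osc}
If a symmetry model is autonomous to order $k$, then $Z^\sharp$ is $k$-osculated by $\fk h$ for every $Z\in\cs$.
\end{lemma}

\begin{proof}
Consider pairs $(f,F)$ of vector fields on $\calM$ with $F(\xi^\circ)=0$.
Call a pair \emph{admissible} if, for every $X\in\grpH$, the field $f-(\phi_X)_*F$ has at $\phi_X(\xi^\circ)$ the $k$-jet of an element of $\fk h$.

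We first show that the admissible pairs form a Lie algebra under the componentwise bracket.
Let $\mathcal F$ be the manifold of $k$-jets at $\xi^\circ$ of local diffeomorphisms $\psi$ of $\calM$.
Writing $\Phi$ for flows, a pair induces the flow $\psi\mapsto\Phi^f_t\circ\psi\circ\Phi^F_{-t}$ on $\mathcal F$.
The resulting map from pairs to vector fields on $\mathcal F$ is a jet prolongation, so it preserves brackets.
A pair is admissible precisely when its field is tangent to the $\grpH$-orbit formed by the jets of the maps $\phi_X$.
Tangency to an immersed submanifold is preserved by brackets.

By \eqref{eq:err} and autonomy, $(f_U,F_{I,U})$ is admissible, where $I$ is the identity of $\grpH$.
So each element of the accessibility algebra is the first member of an admissible pair.
It follows that
\[
\{Z\in\cs \mid (Z^\sharp,0)\text{ is admissible}\}
\]
is an ideal of $\cs$.
Its elements are exactly those for which $Z^\sharp$ is $k$-osculated.

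Suppose that $Z\in\cs$ has zero $k$-jet at $V_0$, and let $(Z^\sharp,F)$ be admissible.
Choose $X$ so that the $\fk g$-component of $\phi_X(\xi^\circ)$ is $V_0$.
Since $\phi_X$ preserves $\fk h$, the $k$-jet of $F$ at $\xi^\circ$ is that of an element of $\fk h$.
Hence $(0,F)$ is admissible, and so is $(Z^\sharp,0)$.
Lemma~\ref{lem:ideal} completes the proof.
\end{proof}

\section{System Lifts}
\label{sec:lift}

This section proves the existence statements of Theorem~\ref{thm:main}.
Each group is described by its transformations, composed in the order that gives a right action.
If $Y(\hat X,U)\in\fk h$ agrees with $\phi_{\hat X}^*f_U$ at $\xi^\circ$, then $\Lambda=(\phi_{\hat X})_*Y$ defines a symmetry model, and
\begin{equation}\label{eq:recipe}
F_{\hat X,U}=\phi_{\hat X}^*f_U-Y(\hat X,U).
\end{equation}
It suffices to treat the largest input space, $\vecV=\fk g\times\fk g$.

\begin{proposition}\label{prop:nil}
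If $\grpG$ is nilpotent, then \eqref{eq:kin} has an exactly autonomous symmetry model.
\end{proposition}

\begin{proof}
The algebra $\fk c$ is nilpotent and finitely generated, so it is finite-dimensional.
By the Baker--Campbell--Hausdorff formula and the translation invariance of $\fk c$, the maps
\[
(P,V)\mapsto(P\exp Z(V),V+a),\qquad Z\in\fk c,\ a\in\fk g,
\]
define a transitive Lie group action.
Every $f_U$ is a fundamental field of this action.
The lift $\Lambda=f_U$ gives $F_{\hat X,U}=0$.
\end{proof}

The next construction uses the triangular form of equations on a solvable group, as in \cite{Wei64}.

\begin{proposition}\label{prop:solv}
If $\grpG$ is solvable and $k\ge1$, then \eqref{eq:kin} has a symmetry model autonomous to order $k$.
\end{proposition}

\begin{proof}
By Lie's theorem, the connected group $\mathbf N=[\grpG,\grpG]$ is unipotent, so it is closed and contractible.
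The quotient $\grpG/\mathbf N$ is a product of circles and lines, and the quotient map has a smooth section $\sigma$.
Write $P=Q\sigma(\theta)$ with $Q\in\mathbf N$, and regard $z=(\theta,V)$ as an element of the abelian group $(\grpG/\mathbf N)\times\fk g$.
The kinematics commute with left translation by $\mathbf N$.
They therefore have the form
\begin{equation}\label{eq:triangular}
\dot Q=Q\beta(z),\qquad \dot z=L(z)+c .
\end{equation}
Here $\beta$ is smooth with values in $\fk n=[\fk g,\fk g]$, $L(\theta,V)=(V+\fk n,0)$, and $c$ is constant.
Only $\beta$ and $c$ depend on $U$.

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in the linear coordinates of $z$ and the sines and cosines of its angular coordinates.
It is finite-dimensional and translation invariant, and it realises every $j$-jet at $z=0$.
Let $\fk n=\fk n^1\supset\fk n^2\supset\cdots$ be the lower central series.
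Then
\[
\fk k=\sum_{j\ge1}\mathcal P_{jk}\otimes\fk n^j
\]
is a finite-dimensional, translation invariant, nilpotent Lie algebra of functions.
The maps
\[
(Q,z)\mapsto(Q\exp K(z),z+z_0),\qquad K\in\fk k,
\]
define a transitive Lie group action, with fundamental fields $(QK(z),c)$.

These maps commute with left translation by $\mathbf N$, and $L$ is additive.
So $\phi_{\hat X}^*f_U$ again has the form \eqref{eq:triangular}, with the same $L$ and with $\beta$ and $c$ depending on $(\hat X,U)$.
Take $\xi^\circ=(I,0)$ in these coordinates.
By a fixed linear rule, choose $K\in\mathcal P_k\otimes\fk n$ with the same $k$-jet as $\beta$ at $0$, and put $Y=(QK(z),c)$.
By \eqref{eq:recipe}, the $k$-jet of $F_{\hat X,U}$ is that of the fixed field $(0,L(z))$.
\end{proof}

\begin{proposition}\label{prop:torus}
If $\fk g$ contains no copy of $\fk{so}(3)$, then \eqref{eq:kin} has a symmetry model autonomous to order one.
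\end{proposition}

\begin{proof}
Every nonabelian compact Lie algebra contains $\fk{so}(3)$.
Hence a maximal compact subgroup $\mathbf T$ of $\grpG$ is a torus.
By the Malcev--Iwasawa theorem, $\calM\cong\mathbf T\times\R^d$, with left multiplication by $\mathbf T$ acting by translation on the first factor.
Let $\grpH$ consist of the maps
\[
(\theta,y)\mapsto(\theta+\theta_0+Ly,\ Ay+y_0),
\]
where $L$ and $A$ are linear and $\det A>0$.
Its fundamental fields are the $\mathbf T$-invariant fields that are affine in $y$.
The field $\phi_{\hat X}^*f_U$ is $\mathbf T$-invariant.
Let $Y$ be its first order Taylor polynomial at $y=0$, and take $\xi^\circ=(0,0)$.
Then $F_{\hat X,U}$ has zero $1$-jet at $\xi^\circ$.
\end{proof}

\section{Limits on Observer Design}
\label{sec:limits}

Throughout this section $\fk r=\rad\fk h$.

\subsection{Exact autonomy}

\begin{proposition}\label{prop:exact}
If a system containing the kinematics of $\grpG$ has an exactly autonomous symmetry model, then $\grpG$ is nilpotent.
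\end{proposition}

\begin{proof}
Comparing \eqref{eq:err} at $X$ and at $I$ gives $\phi_X^*f_U-f_U\in\fk h$.
Differentiation in $X$ gives $[\fk h,f_U]\subset\fk h$, so the accessibility algebra normalises $\fk h$.
A field that commutes with $\fk h$ is determined by its value at one point.
The normaliser thus has dimension at most $(\dim\fk h)^2+\dim\calM$, and $\fk c$ is finite-dimensional.
For $x\in\fk g$, the map $V\mapsto(\ad V)^mx$ lies in $\fk c$ and is homogeneous of degree $m$.
All these maps must vanish for large $m$, and Engel's theorem applies.
\end{proof}

\subsection{Autonomy to order two}

\begin{proposition}\label{prop:two}
If a system containing the kinematics of $\grpG$ has a symmetry model autonomous to order two, then $\grpG$ is solvable.
\end{proposition}

\begin{proof}
Suppose that $\fk g$ is not solvable.
By Lemma~\ref{lem:osc}, for each $Z\in\cs$ and $\xi\in\calM$ there is $Y_{Z,\xi}\in\fk h$ with the $2$-jet of $Z^\sharp$ at $\xi$.
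The map from $\fk h$ to $2$-jets at $\xi$ has rank independent of $\xi$, so $Y_{Z,\xi}$ can be chosen smoothly in $\xi$.

\emph{Step 1: every $Z^\sharp$ is tangent to the orbits of $\fk r$.}
Fix $\xi=(P,V_0,\eta)$, and let $E=\{x\in\fk g\mid x^\sharp(\xi)\in\fk r(\xi)\}$.
Let $Z\in\cs$ be homogeneous quadratic, and let $Y\in\fk h$ have the $2$-jet of $Z(\cdot-V_0)^\sharp$ at $\xi$.
Lemma~\ref{lem:killing}, with $D$ the tangent space of the factor $\grpG$, gives $Y\in\fk r$.
The Hessian of $Y$ at $\xi$ has the values $[Y_1,[Y_2,Y]](\xi)$, with $Y_1,Y_2\in\fk h$, and these lie in $\fk r(\xi)$.
So $Z$ takes values in $E$.
This holds for every homogeneous quadratic $Z\in\cs$, and Lemma~\ref{lem:rankone} with $m=2$ forces $\fk d\subset E$.

\emph{Step 2: $Y_{Z,\xi}$ lies in the ideal $\fk j$ of fields in $\fk h$ that are everywhere tangent to the orbits of $\fk r$.}
Near $\xi$, the fields of $\fk h$ project to a connected local leaf space of this foliation.
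The kernel of the projection is an ideal, so by transitivity it equals $\fk j$.
The projected algebra $\fk h/\fk j$ is semisimple or zero.
By Step 1, the projection of $Y_{Z,\xi}$ has zero $2$-jet at the image of $\xi$.
It vanishes by Lemma~\ref{lem:killing}.

\emph{Step 3: $Y_{Z,\xi}\in\fk r$.}
Since $\fk j(\xi)=\fk r(\xi)$, the algebra $\fk j_\xi$ maps onto the semisimple algebra $\fk j/\fk r$.
The elements of $\fk j$ with zero $1$-jet at $\xi$ form an ideal of $\fk j_\xi$.
This ideal is nilpotent, because brackets raise the order of vanishing, and so it lies in $\fk r$.
Let $\Theta_\xi(Z)$ be the class of $Y_{Z,\xi}$ in $\fk j/\fk r$.
We have just shown that it is the class of any element of $\fk j$ with the $1$-jet of $Z^\sharp$ at $\xi$.
The field $[Y_{Z,\xi},Y_{Z',\xi}]$ has the $1$-jet of $[Z,Z']^\sharp$, so $\Theta_\xi$ is a homomorphism.

Write $Y_{Z,\xi}=\sum_a c_a(\xi)Y_a$ in a basis of $\fk j$.
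In local coordinates,
\[
\sum_a c_a(\xi)\,\partial^\mu Y_a(\xi)=\partial^\mu Z^\sharp(\xi),\qquad|\mu|\le2 .
\]
Differentiate the equations with $|\mu|\le1$ and subtract those of the next order.
This gives $\sum_a\partial_ic_a(\xi)\,\partial^\mu Y_a(\xi)=0$ for $|\mu|\le1$.
Thus $\sum_a\partial_ic_a(\xi)Y_a\in\fk r$, and $\Theta_\xi$ does not depend on $\xi$.
Its kernel therefore contains every $Z$ whose $1$-jet vanishes somewhere.
By Lemma~\ref{lem:ideal}, $\Theta_\xi=0$.

\emph{Step 4: contradiction.}
The algebra $\fk u=[\fk r,\fk r]$ is nilpotent.
Let $\fk u=\fk u^1\supset\fk u^2\supset\cdots$ be its lower central series.
Since $\cs$ is perfect, Step 3 shows that every $Z^\sharp$ is $1$-osculated by $\fk u$.
Fix $\xi$, and suppose that $Z^\sharp(\xi)\in\fk u^j(\xi)$ for all $Z\in\cs$, as is true for $j=1$.
Then the elements $Y,Y'\in\fk u$ that osculate $Z^\sharp,Z'^\sharp$ at $\xi$ lie in $\fk u^j+\fk u_\xi$.
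Hence
\[
[Z,Z']^\sharp(\xi)=[Y,Y'](\xi)\in\fk u^{j+1}(\xi).
\]
By perfectness, the supposition holds for $j+1$.
Induction gives $Z^\sharp(\xi)=0$ for all $Z\in\cs$, which is false for the nonzero constants in $\fk s$.
\end{proof}

\subsection{Autonomy to order one}

Proposition~\ref{prop:torus} shows that a nonsolvable group can admit autonomy to order one, so a different argument is needed.
By Lemmas~\ref{lem:rankone} and~\ref{lem:osc}, the stabiliser of a suitable symmetry must contain shears that move the configuration in proportion to a change of velocity.
We show that such shears force the rotations of the configuration to be contractible in the state space.
In Lemma~\ref{lem:bad}, Definition~\ref{def:shear} and Theorem~\ref{thm:shear}, $\calM$ is an arbitrary connected homogeneous space.

\begin{lemma}\label{lem:bad}
Let $C$ be an invariant integrable distribution.
Let $\nu$ be a complex function on an open set, with $\td\nu$ nowhere zero and $\td\nu(C)=0$.
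Call a point $\xi$ of this set \emph{exceptional} if some element of $(\fk h_\xi)_\C$ has linear part congruent to $x\otimes\td\nu$ modulo $(C^r_\xi)_\C$, where $x\in(C_\xi)_\C\setminus(C^r_\xi)_\C$.
Then the set of exceptional points has empty interior.
\end{lemma}

\begin{proof}
Suppose that $\xi$ is an interior point, and take $\fk p$ and $\fk q$ from \eqref{eq:pq}.
Define a nonzero $\alpha\in(\fk h/\fk p)^*_\C$ by $\alpha(Y)=(Y\nu)(\xi)$.
Each $Y\in\fk h$ preserves $C$, so $Y\nu$ is locally constant along the leaves.
Hence the same functional $\alpha$ represents $\td\nu$ at $\phi_g(\xi)$, for all $g$ near the identity in the connected group of $\fk p$.

These points are exceptional.
Pull the defining relation back to $\xi$ by $\phi_g$, which preserves $\fk p$ and $\rad\fk p$.
With $\alpha_g=\alpha\circ(\phi_g)_*$, we obtain $Y_g\in\fk p_\C$ and $x_g\in\fk p_\C\setminus\fk q_\C$ such that
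\[
[Y_g,Y]\equiv\alpha_g(Y)\,x_g\pmod{\fk q_\C}\qquad\text{for all }Y\in\fk h_\C .
\]
The map $g\mapsto\alpha_g$ is analytic.
So the complex span of these $\alpha_g$ is a nonzero $\fk p$-module, and no finite union of its proper subspaces contains them all.
This contradicts Lemma~\ref{lem:algebra} in the appendix.
\end{proof}

\begin{definition}\label{def:shear}
A \emph{shear family} on $\calM$ consists of a nonempty open set $\calU$, a real vector space $\fk L$ of vector fields on $\calU$ that are $1$-osculated by $\fk h$, and a function $\nu:\calU\to\C$, subject to three conditions.
\begin{enumerate}
\item[(S1)] The differential $\td\nu$ is nowhere zero, and $Z\nu=0$ for all $Z\in\fk L$.
\item[(S2)] The space $\fk L$ contains the generators of an action of $\SU(2)$ on $\calU$.
\item[(S3)] If $\xi\in\calU$ and a subspace $E\subset\tT_\xi\calM$ does not contain $\fk L(\xi)$, then some element of $\fk L_\C$ vanishes at $\xi$ and has linear part congruent to $x\otimes\td\nu$ modulo $E_\C$, with $x\in\fk L(\xi)_\C\setminus E_\C$.
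\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:shear}
For every shear family, some orbit map $\SU(2)\to\calU$ is null-homotopic in $\calM$.
\end{theorem}

\begin{proof}
We use induction on $\dim\calM$.
There are no shear families in dimension zero.
The family lifts to the universal cover of $\calM$, since $\SU(2)\cong S^3$ is simply connected.
We may therefore assume that $\calM$ is simply connected and that $\grpH$ is the simply connected group of $\fk h$.
Its stabilisers are then connected.

For an invariant distribution $E$, let $\calU_E=\{\xi\in\calU\mid\td\nu(E_\xi)\ne0\}$.
This set is open.
It is $\SU(2)$-invariant, because the fields of $\fk L$ preserve $E$ and $\nu$.
We make two observations.

(a) \emph{On $\calU_E$, the fields of $\fk L$ are tangent to $E$.}
Otherwise (S3) would give a linear part that does not preserve $(E_\xi)_\C$.
But this is the linear part of an element of $(\fk h_\xi)_\C$.

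(b) \emph{Let $C$ be invariant and integrable. If $\td\nu(C)=0$ and $\fk L$ is tangent to $C$ on a nonempty $\SU(2)$-invariant open subset of $\calU$, then the theorem holds.}
Within this subset, the points where $\fk L(\xi)\not\subset C^r_\xi$ form an open set, and they are exceptional by (S3).
By Lemma~\ref{lem:bad}, there are none.
An orbit map in this subset thus factors continuously through a leaf of $C^r$, and that leaf has $\pi_3=0$.

\medskip
\emph{Case 1: $\calU_E\neq\emptyset$ for some invariant distribution $E\ne\tT\calM$.}
Let $C\subset E$ be the kernel of the tensor $E\times E\to\tT\calM/E$ induced by the Lie bracket.
It is invariant, and it is integrable by the Jacobi identity.
On $\calU_E$, the fields of $\fk L$ are sections of $E$ by (a), and they preserve $E$.
They are therefore sections of $C$.
If $\calU_C=\emptyset$, apply (b) on $\calU_E$.

Otherwise, take a leaf $\mathcal L$ of $C$ that meets $\calU_C$.
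It is a homogeneous space of smaller dimension, with the algebra $\fk p$ of \eqref{eq:pq} acting on it.
Restrict $\fk L$, $\nu$ and the action of $\SU(2)$ to $\calU_C\cap\mathcal L$.
An element of $\fk h$ that osculates a field of $\fk L$ at a point of this set has its value there in $C$, so it belongs to $\fk p$.
Conditions (S1)--(S3) pass to the restriction.
The induction hypothesis gives an orbit map that is null-homotopic in $\mathcal L$, and hence in $\calM$.

\medskip
\emph{Case 2: on $\calU$, $\td\nu$ annihilates every proper invariant distribution.}
The sum $C$ of these distributions is then the largest proper invariant distribution.
The invariant distribution $C+[C,C]$ is also annihilated by $\td\nu$, so $C$ is integrable.
If $\fk L$ is tangent to $C^r$ throughout $\calU$, then (b) applies.
Otherwise, Lemma~\ref{lem:bad} provides a point $\xi\in\calU$ that is not exceptional and has $\fk L(\xi)\not\subset C^r_\xi$.

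Take $\fk p$ and $\fk q$ from \eqref{eq:pq} at this point, and put $W=\fk h/\fk p$.
By the choice of $C$, the $\fk h_\xi$-module $W$ is irreducible, and every ideal of $\fk h$ not contained in $\fk p$ is transitive on $\calM$.
Apply (S3) with $E=C^r_\xi$.
The resulting vector $x$ is not in $(C_\xi)_\C$, since $\xi$ is not exceptional, and $\td\nu(x)=0$ by (S1).
By osculation, we obtain $Y\in(\fk h_\xi)_\C$ such that
\begin{equation}\label{eq:Y}
Y\text{ acts on }W_\C\text{ as a nilpotent map of rank one, and as zero on }(\fk p/\fk q)_\C .
\end{equation}

If $\fk r$ is transitive, then $\pi_3(\calM)=0$ and we are done.
So assume that $\fk r$ lies in the largest ideal $\fk j$ of $\fk h$ contained in $\fk p$.
Then $\fk h/\fk j$ is semisimple.
By Lemma~\ref{lem:projective} in the appendix,
\[
\fk h/\fk j\cong\fk{sl}(m+1,\K),\qquad \K\in\{\R,\C\},\quad m\ge2,
\]
and $\fk p/\fk j$ is the stabiliser of a line.

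We claim that $\fk q=\fk p$.
Let $\fk a\supset\fk r$ be the ideal with $\fk h/\fk r=\fk a/\fk r\oplus\fk j/\fk r$.
Then
\[
\fk f:=\fk p/\rad\fk p=\fk f_1\oplus\fk j/\fk r,
\]
where the simple algebra $\fk f_1\cong\fk{sl}(m,\K)$ is the image of $\fk p\cap\fk a$.
Denote images in $\fk f$ by a bar.
The ideal $\fk a$ is transitive, so $\fk p=(\fk p\cap\fk a)+\fk h_\xi$ and $\fk f=\fk f_1+\bar{\fk q}$.
It suffices to show that $\fk f_1\subset\bar{\fk q}$.

Let $\fk i$ be the kernel of the action of $\fk h_\xi$ on $\fk p/\fk q$.
Its image in $\fk{gl}(W)$ is an ideal of an irreducible linear Lie algebra.
A solvable ideal of such an algebra consists of commuting semisimple maps, so its complexification contains no nonzero nilpotent map.
By \eqref{eq:Y}, the image of $\fk i$ is not solvable.
Hence a Levi subalgebra $\fk k$ of $\fk i$ acts nontrivially on $W$.
Since $\fk j+\rad\fk p$ has solvable image in $\fk{gl}(W)$, the algebra $\bar{\fk k}$ is not contained in $\fk j/\fk r$.
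Therefore $\fk m=[\bar{\fk k},\fk f_1]$ is nonzero, and $\fk m\subset\bar{\fk q}$ by the definition of $\fk i$.
Complete reducibility gives $\fk f_1=\fk m\oplus\fk z$, where $\fk z$ is the centraliser of $\bar{\fk k}$ in $\fk f_1$, and $[\fk z,\fk m]\subset\fk m$.
The subalgebra generated by $\fk m$ is thus a nonzero ideal of $\fk f_1$, so it is all of $\fk f_1$.
This proves the claim, and hence $C=C^r$.

The connected subgroup of $\grpH$ with algebra $\fk p$ is closed, being the identity component of the stabiliser of a point of $\K\mathrm P^m$.
It contains the stabiliser of $\xi$.
Consequently $\calM$ is a fibre bundle over the universal cover $\mathcal B$ of $\K\mathrm P^m$, and its fibres are the leaves of $C=C^r$.
These have $\pi_3=0$, so $\pi_3(\calM)\to\pi_3(\mathcal B)$ is injective.

If $\K=\C$, then $\pi_3(\mathcal B)=0$ because $m\ge2$, and we are done.
If $\K=\R$, then $\mathcal B=S^m$.
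Along an orbit of $\SU(2)$, the form $\td\nu$ induces a nonzero covector on $\tT\calM/C$ that annihilates the orbit directions.
The projected orbit map $\SU(2)\to S^m$ therefore has rank less than $m$ everywhere.
By Sard's theorem it omits a point, so it is null-homotopic.
The same then holds for the orbit map in $\calM$.
\end{proof}

\begin{proposition}\label{prop:one}
If $\fk g$ contains a copy of $\fk{so}(3)$, then no system containing the kinematics of $\grpG$ has a symmetry model autonomous to order one.
\end{proposition}

\begin{proof}
A copy of $\fk{so}(3)$ lies in a Levi subalgebra and projects injectively to one of its simple ideals.
Choose this ideal as $\fk s$.
The resulting embedding $\fk{su}(2)\cong\fk{so}(3)\to\fk s$ integrates to a homomorphism $\rho:\SU(2)\to\grpG$.

Suppose that a model autonomous to order one exists.
Take $\calU=\calM$ and $\fk L=\cs^\sharp$, and let $\nu=\nu(V)$ be the function from Lemma~\ref{lem:rankone}.
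The fields of $\fk L$ are $1$-osculated by Lemma~\ref{lem:osc}.
They leave $V$ unchanged, so (S1) holds.
The action $P\mapsto P\rho(g)$ gives (S2).
For (S3) at $\xi=(P,V_0,\eta)$, apply Lemma~\ref{lem:rankone} with $m=1$ to the subspace $\{x\in\fk g\mid x^\sharp(\xi)\in E\}$, and use the field $Z(\cdot-V_0)^\sharp$.

By Theorem~\ref{thm:shear} and projection to $\grpG$, some map $g\mapsto P\rho(g)$ is null-homotopic in $\grpG$.
Now $(x_1,x_2,x_3)\mapsto\tr(x_1[x_2,x_3])$ defines a bi-invariant, and hence closed, $3$-form on $\grpG$.
The trace form of a faithful representation of $\fk{su}(2)$ is nondegenerate.
So the pullback of this $3$-form to $\SU(2)$ is a volume form and has nonzero integral, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:torus} and~\ref{prop:one}, part (ii) from Propositions~\ref{prop:solv} and~\ref{prop:two}, and part (iii) from Propositions~\ref{prop:nil} and~\ref{prop:exact}.
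The three obstructions were proved for every system containing the kinematics of $\grpG$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Inertial navigation with biases}

Let $R\in\SO(3)$ and $v\in\R^3$ be attitude and velocity, and let $b=(b_\omega,b_a)\in\R^6$ be the gyroscope and accelerometer biases.
Let $\eta$ collect the position and any other states, and suppose that it ranges over a connected manifold $\calN$.
With inputs $(\omega,a)\in\R^6$, consider
\begin{equation}\label{eq:ins}
\dot R=R(\omega-b_\omega)^\times+\Omega^\times R,\qquad
\dot v=R(a-b_a)+g,\qquad
(\dot b,\dot\eta)=h,
\end{equation}
where $\Omega$, $g$ and $h$ are arbitrary smooth functions of $(v,b,\eta)$.
This form allows general gravity models, rotation of the Earth, constant or mean-reverting biases, and static landmarks or calibration parameters.

\begin{corollary}
System \eqref{eq:ins} has no symmetry model autonomous to order one, even if further inputs are added.
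In particular, no Lie group structure on its state space makes it group affine.
\end{corollary}

\begin{proof}
Put $P=(R,v)\in\SE(3)$, $V=-b\in\fk{se}(3)$ and $U=(\omega,a)\in\fk{se}(3)$.
Then $f_U=f_*+\iota^\sharp+U^\sharp$, where $f_*$ collects the terms in $\Omega$, $g$ and $h$.
The accessibility algebra contains each $U^\sharp=f_U-f_0$.
The field $f_*$ is invariant under $R\mapsto RQ$ for $Q\in\SO(3)$.
It therefore commutes with $x_i^\sharp$, where $x_1,x_2,x_3$ is the standard basis of $\fk{so}(3)$.
Since $\sum_i(\ad x_i)^2=-2I$ on $\fk{se}(3)$,
\[
\sum_{i=1}^3[x_i^\sharp,[x_i^\sharp,f_0]]=-2\iota^\sharp .
\]
So the system contains the kinematics of $\SE(3)$, and Proposition~\ref{prop:one} applies.
Additional inputs can only enlarge the accessibility algebra.
\end{proof}

The same proof with $\grpG=\SE_2(3)$ covers the extension by a virtual velocity input and bias used in \cite{Fornasier22}.

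\subsection{The hovercraft}

The hovercraft of \cite{Ng20} has $\grpG=\SE(2)$, which is solvable and not nilpotent.
Write $\theta$ for heading, $\omega$ for turn rate, $p\in\C$ for position and $w\in\C$ for body velocity.
The kinematics are
\[
\dot\theta=\omega,\qquad\dot\omega=u_1,\qquad\dot w=u_2,\qquad\dot p=\mathrm e^{i\theta}w .
\]
For order one, a twelve-dimensional subgroup of the group in Proposition~\ref{prop:solv} suffices.
Its elements are $\hat X=(\hat\theta,\hat\omega,\hat w,c_0,c_1,c_2,c_3)$, with $c_j\in\C$, and it acts by
\[
\phi_{\hat X}(\theta,\omega,w,p)=\big(\theta+\hat\theta,\ \omega+\hat\omega,\ w+\hat w,\ p+c_0+c_1\mathrm e^{i\theta}+c_2\omega+c_3w\big).
\]
Take the origin at zero.
Let $(\hat\theta,\hat\omega,\hat w)$ follow a copy of the kinematics, and set
\[
\dot c_0=0,\qquad\dot c_1=\mathrm e^{i\hat\theta}\hat w,\qquad\dot c_2=-ic_1,\qquad\dot c_3=\mathrm e^{i\hat\theta}.
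\]
The first three error components are the differences $\tilde\theta=\theta-\hat\theta$, $\tilde\omega=\omega-\hat\omega$ and $\tilde w=w-\hat w$.
The fourth is $\tilde p=p-c_0-c_1\mathrm e^{i\tilde\theta}-c_2\tilde\omega-c_3\tilde w$.
Differentiation gives
\[
\dot{\tilde\theta}=\tilde\omega,\qquad\dot{\tilde\omega}=0,\qquad\dot{\tilde w}=0,\qquad
\dot{\tilde p}=\big(\mathrm e^{i\tilde\theta}-1\big)\big(\mathrm e^{i\hat\theta}\tilde w-ic_1\tilde\omega\big).
\]
The state matrix is constant, and the observer state first appears in the quadratic terms.
By Theorem~\ref{thm:main}, larger groups can postpone this dependence to any prescribed order, and no group removes it.

\section{Conclusions}
\label{sec:conclusion}

We have determined, for every connected matrix Lie group, the degree of error autonomy that a transitive finite-dimensional symmetry can give to second order or biased kinematics.
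The answer depends on whether the group is nilpotent, whether it is solvable, and whether its Lie algebra contains $\fk{so}(3)$.
For attitude, pose and biased inertial navigation, the state matrix of every invariant or equivariant filter of this kind depends on the observer state.
Symmetries for these systems must therefore be compared by other properties, such as the size of the linearisation error or compatibility with the outputs.
The constructions given here do not address the outputs, and it remains open which of them can be matched with an estimate-independent output matrix.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{lemma}\label{lem:algebra}
Let $\fk q\subset\fk p\subset\fk h$ be finite-dimensional complex Lie algebras with $\rad\fk p\subset\fk q$, and let $M$ be a nonzero $\fk p$-submodule of $(\fk h/\fk p)^*$.
Call $\beta\in M$ \emph{realised} if there are $Y\in\fk p$ and $x\in\fk p\setminus\fk q$ such that
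\begin{equation}\label{eq:realised}
[Y,Z]\equiv\beta(Z)\,x\pmod{\fk q}\qquad\text{for all }Z\in\fk h .
\end{equation}
Then the realised elements lie in a finite union of proper subspaces of $M$.
\end{lemma}

\begin{proof}
Suppose not.
Then $M$ has a basis $\beta_1,\dots,\beta_d$ of realised elements, and there is a realised $\beta_0=\sum_{i=1}^d b_i\beta_i$ with every $b_i\ne0$.
Let $(Y_i,x_i)$ realise $\beta_i$ for $0\le i\le d$.

If $Z\in\rad\fk h$, then $[Y_i,Z]\in\fk p\cap\rad\fk h\subset\rad\fk p\subset\fk q$, so $\beta_i(Z)=0$.
All the data thus pass to $\fk h/\rad\fk h$, and $x_i$ stays outside the image of $\fk q$.
We may therefore assume that $\fk h$ is semisimple.
Identify $\fk h^*$ with $\fk h$ by the Killing form $B$.

Let $\fk f$ be a Levi subalgebra of $\fk p$.
The form $B$ is the trace form of a faithful representation of $\fk p$, so it is nondegenerate on $\fk f$ and satisfies $B(\fk f,\rad\fk p)=0$.
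Hence $\fk t=\fk f\cap\fk q^\perp$ satisfies $\fk q=\fk p\cap\fk t^\perp$.
In particular, each $\ell_i=B(\cdot,x_i)$ is nonzero on $\fk t$.
Pairing \eqref{eq:realised} with $t\in\fk t$ and using the invariance of $B$ gives $[t,Y_i]=\ell_i(t)\beta_i$.
Let $y_i$ be the image of $Y_i$ under an $\fk f$-equivariant projection of $\fk h$ onto $M$.
Then
\[
[t,y_i]=\ell_i(t)\beta_i,\qquad t\in\fk t,\quad 0\le i\le d .
\]
These relations show that $y_1,\dots,y_d$ are linearly independent, so they form a basis of $M$.
Writing $y_0=\sum_{i=1}^d c_iy_i$ gives $b_i\ell_0=c_i\ell_i$ on $\fk t$.
Every $\ell_i$ is therefore a nonzero multiple of $\ell_0$ there.
It follows that each $t\in\fk t$ acts on $M$ as $\ell_0(t)J$, for a single invertible map $J$.

Write $\fk f=\fk f_0\oplus\fk f_1$ as an orthogonal sum of ideals, where $\fk f_0$ is the kernel of the action on $M$.
The projection of $\fk t$ to $\fk f_1$ is a line $\C t_1$, with $t_1$ acting as $J$.
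The hyperplane orthogonal to $t_1$ in $\fk f_1$ is the subalgebra $\fk q\cap\fk f_1$, so this subalgebra normalises $\C t_1$.
Suppose that it centralises $t_1$.
Then the skew form $B(t_1,[\cdot,\cdot])$ on $\fk f_1$ has rank at most one, and so vanishes.
Since $\fk f_1$ is perfect, this gives $t_1=0$, which is impossible.
Thus $[s,t_1]=t_1$ for some $s\in\fk f_1$.
If $s$ acts on $M$ as $S$, then $J^{-1}SJ-S=I$.
Taking traces gives $d=0$, a contradiction.
\end{proof}

The last lemma follows from two classical results.
The first is due to Kobayashi and Nagano \cite{KN64}.
Let $\fk h$ be a finite-dimensional real Lie algebra, and let $\fk p$ be a subalgebra containing no nonzero ideal of $\fk h$.
If the action of $\fk p$ on $\fk h/\fk p$ is irreducible and not faithful, then $\fk h$ is simple and has a grading $\fk h_{-1}\oplus\fk h_0\oplus\fk h_1$ with $\fk p=\fk h_0\oplus\fk h_1$.
The second is due to Cartan, and a proof is given in \cite{GQS67}.
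An irreducible complex Lie subalgebra of $\fk{gl}(m,\C)$ that contains a map of rank one is $\fk{sl}$, $\fk{gl}$, $\fk{sp}$ or $\fk{csp}=\fk{sp}\oplus\C I$, in its standard representation.

\begin{lemma}\label{lem:projective}
Let $\fk h$ be real semisimple, and let $\fk p$ be a subalgebra that contains no nonzero ideal of $\fk h$ and acts irreducibly on $W=\fk h/\fk p$.
Suppose that an element of $\fk p_\C$ acts on $W_\C$ as a nilpotent map of rank one.
Then $\fk h\cong\fk{sl}(m+1,\K)$, with $\K\in\{\R,\C\}$ and $m\ge2$, and $\fk p$ corresponds to the stabiliser of a line.
\end{lemma}

\begin{proof}
The Killing orthogonal $\fk p^\perp\cong W^*$ is an irreducible $\fk p$-module, so $\fk p\cap\fk p^\perp$ is either zero or $\fk p^\perp$.
If it were zero, $W$ would carry an invariant nondegenerate symmetric form.
This is impossible, since skew maps have even rank.
So $\fk p^\perp$ is an ideal of $\fk p$ on which the Killing form $B$ of $\fk h$ vanishes.
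It is solvable by Cartan's criterion, and hence abelian by irreducibility.
Then $B([\fk p^\perp,\fk h],\fk p^\perp)=0$, which says that $\fk p^\perp$ acts trivially on $W$.
By the theorem of Kobayashi and Nagano, $\fk h$ is simple and graded.

The algebra $\fk h_\C$ is simple, or is a sum of two conjugate simple graded ideals.
The rank one map acts on the degree $-1$ part of just one simple summand $\fk l=\fk l_{-1}\oplus\fk l_0\oplus\fk l_1$.
Put $m=\dim_\C\fk l_{-1}$.
The map is nilpotent and nonzero, so $m\ge2$.
As for any simple algebra with such a grading, $\fk l_0$ acts faithfully and irreducibly on $\fk l_{-1}$ and contains the scalars.
Moreover, $\fk l_1\cong\fk l_{-1}^*$ is realised as a space of quadratic vector fields on $\fk l_{-1}$ with Jacobians in $\fk l_0$.
Cartan's theorem leaves $\fk l_0=\fk{gl}$, or $\fk l_0=\fk{csp}$ with $m\ge4$.

In the second case, these fields preserve the symplectic form $\varpi$ up to a linear factor $\lambda$.
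Then $\td\lambda\wedge\varpi=0$, so $\lambda=0$ and the fields have cubic Hamiltonians.
The cubics form an irreducible $\fk{sp}$-module of dimension greater than $m$, which cannot contain $\fk l_1$.
Hence $\fk l_0=\fk{gl}$.
The only copy of the dual module among the quadratic fields consists of the fields $y\mapsto\alpha(y)y$.
Together with the affine fields, these form the projective algebra $\fk{sl}(m+1,\C)$.

If $\fk l=\fk h_\C$, then $\fk h$ consists of the real fields of this form on $W$, and $\K=\R$.
Otherwise, projection identifies $\fk h$ with $\fk l$ as a graded real Lie algebra, and $\K=\C$.
\end{proof}

\end{document}
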